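# Generic uniqueness in crystallographic phase retrieval: a proof for prime lengths and counterexamples for composite lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The crystallographic phase retrieval problem asks for a $K$-sparse signal of length $N$ with a prescribed Fourier magnitude. Bendory and Edidin conjectured that a generic signal is determined, up to intrinsic symmetries, whenever the cyclic difference set of its support has more than $K$ elements. This statement cannot be proved in full: we show that it is false for every composite $N\ge 10$. We prove it for every prime $N$, for real and complex signals, with unknown support and over the entire conjectured range of $K$. The proof reduces the problem modulo $N$ and examines one coefficient of a truncated power series. It requires no computer algebra.

## 1. Introduction

### 1.1. Problem formulation

Let $\mathbb K=\mathbb R$ or $\mathbb C$. A signal $x\colon\mathbb Z_N\to\mathbb K$ is *$K$-sparse* if it has at most $K$ non-zero entries. We wish to recover such a signal from its Fourier magnitude $|\hat x|$, which carries the same information as the periodic auto-correlation
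$$a_x[\ell]=\sum_{i\in\mathbb Z_N}x[i]\,\overline{x[i+\ell]}.$$
Three operations preserve both sparsity and auto-correlation: cyclic shifts, multiplication by a scalar of modulus one, and the conjugate reflection $\tilde x[n]=\overline{x[-n]}$. They generate the group of *intrinsic symmetries*, and signals in the same orbit are called *equivalent*. We say that $x$ is *determined* if every $K$-sparse $y\in\mathbb K^N$ with $a_y=a_x$ is equivalent to $x$.

### 1.2. X-ray crystallography

In the motivating application, $x$ is a discretized electron density on the unit cell of a crystal, and its support marks the atoms. A diffraction experiment records $|\hat x|^2$ and loses the phases; see [4] for the model. Uniqueness means that the experiment specifies the structure, at least in principle.

### 1.3. Notation

For $S\subset\mathbb Z_N$, let $L_S$ be the space of signals vanishing outside $S$. As in [2], the cyclic difference set $S-S$ consists of the differences of elements of $S$, including $0$, with $\ell$ and $-\ell$ identified. An *arithmetic progression* is a set of the form $\{c,c+d,\dots,c+(K-1)d\}$.

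We write $*$ for cyclic convolution, $\delta_j$ for the unit impulse at $j$, and $\Sigma x$ for the sum of the entries of $x$. Note that
$$a_x=a_y\iff x*\tilde x=y*\tilde y .$$
A property holds for *generic* $x\in L_S$ if it holds outside the zero set of a non-zero polynomial in the real coordinates of $x$. When $\mathbb K=\mathbb C$, these coordinates are the real and imaginary parts of the entries.

## 2. Contribution and perspective

The main statement of [2] is a conjecture, supported there by computations for small $N$ and $K$.

**Conjecture 2.1** ([2, Conjectures 2.1 and 4.7]). *If $|S|=K$ and $|S-S|>K$, then a generic $x\in L_S$ is determined.*

We know of no earlier proof or disproof. Our result is the following.

**Theorem 2.2.** *For both $\mathbb K=\mathbb R$ and $\mathbb K=\mathbb C$, Conjecture 2.1 is true when $N$ is prime, and false when $N\geq10$ is composite.*

The negative part is Proposition 4.1 and the positive part is Theorem 4.3. Neither uses a result of [2].

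The idea of the positive part is as follows. In characteristic $p=N$, the map $x\mapsto\sum_s x[s]e^{st}$, truncated at degree $2K$, turns cyclic convolution into multiplication. After rescaling $t$, the image of a $K$-sparse signal is a small perturbation of a polynomial of degree $K-1$. To leading order, a competing signal must therefore arise by exchanging roots between two polynomials. The coefficient of $t^{2K}$ rules out every non-trivial exchange unless the support is an arithmetic progression. The same coefficient then identifies the support.

The following questions are not settled here.

- **Composite lengths.** We do not classify the supports for which uniqueness holds, and we do not treat $N=4,6,8,9$.
- **Non-generic signals.** We do not address finite alphabets or the second conjecture of [2].
- **Algorithms and noise.** The proof gives neither an efficient algorithm nor a quantitative stability bound.

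## 3. Prior art

For the aperiodic auto-correlation, the ambiguities are classically described by exchanging roots of polynomials; see [1]. Jaganathan, Oymak and Hassibi [8] proved in that setting that almost all sparse signals are determined if the support is not an arithmetic progression. Theorem 4.3 is a periodic counterpart of their theorem. Supports without repeated differences were treated in [10], and, with a prime number of measurements of order $K^2$, in [9].

For the periodic problem, Edidin and Suresh [3] established generic uniqueness up to $K\approx N/2$ when sparsity is measured in a generic basis. Their theorem does not apply to the standard basis. Local uniqueness and stability results for the standard basis were obtained by Ghosh and Rigollet [7] and by Zhang and Zhang [13]. The latter paper, from late 2026, still cites generic uniqueness as a conjecture.

We borrow three further ideas. Reduction modulo $p$, combined with the fact that a sparse sum cannot vanish to high order, appears in proofs of Chebotarev's theorem on Fourier minors; see Frenkel [6] and the related argument of Tao [12]. Encoding a support by a linear recurrence on moments is Prony's method. Producing equal auto-correlations by reflecting only part of a signal is in the spirit of Rosenblatt and Seymour [11].

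## 4. Uniqueness for generic signals

### 4.1. Preliminaries

The symbol $\|\cdot\|$ always denotes a non-archimedean absolute value on a field. For a vector or a polynomial, it denotes the maximum over the entries or coefficients. If $\|f\|\le1$, then $f^\circ$ is the reduction of $f$ to the residue field. We use two standard facts [5].

- A non-archimedean absolute value extends to every extension field.
- Polynomials in any number of variables satisfy $\|fg\|=\|f\|\|g\|$ (Gauss's lemma). This defines an absolute value on rational functions, for which the reductions of the variables are algebraically independent over the original residue field.

We also use the Tarski–Seidenberg theorem: a subset of $\mathbb R^m$ defined by a first-order formula with rational coefficients can be described by sign conditions on finitely many non-zero rational polynomials.

### 4.2. Impossibility results

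Every composite $N\ge10$ can be written as $N=hn$ with $h\ge2$ and $n\ge5$, by taking $h$ to be its least prime factor.

**Proposition 4.1.** *Let $N=hn$ with $h\ge2$ and $n\ge5$. Let $H\subset \mathbb Z_N$ be the subgroup of order $h$, and put*
$$S=\{0\}\cup(1+H)\cup(-1+H).$$
*Then $K=|S|\le N/2$ and $|S-S|>K$. However, for almost every $x\in L_S$ there is a non-equivalent $y\in L_S$ with $a_y=a_x$.*

*Proof.* We have $K=2h+1\le 5h/2\le N/2$. The differences of $S$ fill the five distinct cosets $H$, $\pm1+H$, $\pm2+H$. Hence $|S-S|\ge(5h+1)/2>K$.

After a global phase change, we may assume that $x[0]$ is real. Let $\alpha$ and $\beta$ be the sums of $x$ over $1+H$ and $-1+H$, and set
$$y=x+\frac{\bar\beta-\alpha}{h}\,\mathbf 1_{1+H}+\frac{\bar\alpha-\beta}{h}\,\mathbf 1_{-1+H}.$$
Write $\hat x(\zeta)=\sum_sx[s]\zeta^s$ for $\zeta^N=1$. If $\zeta^n\ne1$, the transforms of both indicator functions vanish at $\zeta$, so $\hat y(\zeta)=\hat x(\zeta)$. If $\zeta^n=1$, then
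$$\hat y(\zeta)=x[0]+\bar\beta\zeta+\bar\alpha\zeta^{-1}=\overline{\hat x(\zeta)}.$$
Thus $a_y=a_x$.

If $y$ is equivalent to $x$, then $|y[1]|^2=|x[s]|^2$ for some $s\in\mathbb Z_N$. Each of these polynomial equations fails at $x=\delta_1$, where $y[1]=1-1/h$. So each holds only on a set of measure zero. ∎

**Example 4.2.** For $N=10$ we get $S=\{0,1,4,6,9\}$. The non-equivalent signals
$$(1,2,0,0,3,0,8,0,0,5)\quad\text{and}\quad(1,1,0,0,4,0,7,0,0,6)$$
both have auto-correlation $(103,7,34,46,11,62)$ at lags $0,\dots,5$.

The two signals have the same support, so knowing the support does not restore uniqueness. A small ratio $K/N$ does not restore it either, since $K=5$ works for every even $N\ge10$.

### 4.3. The main theorem

#### 4.3.1. Statement

**Theorem 4.3.** *Let $p$ be prime, and let $S\subset\mathbb Z_p$ have $K<p/2$ elements. If $S$ is not an arithmetic progression, then a generic $x\in L_S$, real or complex, is determined.*

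This implies Conjecture 2.1 for $N=p$. Indeed, an arithmetic progression has $|S-S|\le K$, and every set with at most two elements is a progression. So if $|S-S|>K$, then $S$ is not a progression, $K\geq 3$, and $K<|S-S|\le(p+1)/2$.

From now on $K\ge3$ and $2K<p$, and $\mathbb F$ is an algebraic closure of $\mathbb F_p=\mathbb Z_p$. In characteristic $p$ we compute modulo $t^{2K+1}$ and put
$$e^{\rho t}=\sum_{i=0}^{2K}\frac{\rho^it^i}{i!}.$$
The factorials are invertible, and $e^{\rho t}e^{\sigma t}=e^{(\rho+\sigma)t}$. We write $\operatorname{top}h$ for the coefficient of $t^{2K}$ in $h$.

#### 4.3.2. Exponential sums as perturbed polynomials

Let $\Omega\supset\mathbb F$ be a field with an absolute value, and fix $\lambda\in\Omega$ with $0<\|\lambda\|<1$. Non-zero elements of $\mathbb F$ are roots of unity, so they have absolute value $1$. Call a polynomial *admissible* if it has the form
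$$P(z)=z^K+\sum_{n=2}^KP_n\lambda^nz^{K-n},\qquad P_n\in\mathbb F .$$
Then $P^-(z)=(-1)^KP(-z)$ is also admissible.

Let $V\subset\Omega[t]$ be the space of polynomials of degree less than $K$. Extend $f=\sum_{i<K}m_it^i/i!\in V$ to $f_P=\sum_{i\le2K}m_it^i/i!$ by the recurrence
$$m_i=-\sum_{n=2}^KP_n\lambda^nm_{i-n},\qquad K\le i\le 2K. \tag{4.1}$$
If $P$ has $K$ distinct roots $\rho$ in $\Omega$, the polynomials $f_P$ are exactly the linear combinations of the $e^{\rho t}$. This is because such combinations satisfy (4.1), and their first $K$ coefficients are arbitrary by Vandermonde's determinant.

For $f,g\in V$, define the bilinear expression
$$C_P(f,g)=f_P\,g_{P^-}\bmod t^{2K+1}.$$
Number coefficients from the leading one, so that $f=\sum_i f_it^{K-1-i}$, and for $2\le n\le K$ put
$$E_n(f,g)=\sum_{i+j=n-2}\bigl(c_{n,i}+(-1)^nc_{n,j}\bigr)f_ig_j,\qquad c_{n,i}=\frac{(K-1-i)!}{(K-1-i+n)!}. \tag{4.2}$$

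**Lemma 4.4.** *Let $P,Q$ be admissible and let $f,g\in V$.*

(a) *We have $\|C_P(f,g)-fg\|\le\|\lambda\|\|f\|\|g\|$. In particular, $\|C_P(f,g)\|=\|f\|\|g\|$.*

(b) *Suppose that $\|f\|,\|g\|\le1$, that $2\le n\le K$, and that $P_m=Q_m$ for $m<n$. Then $h=C_P(f,g)-C_Q(f,g)$ satisfies*
$$\|h\|\le\|\lambda\|^n,\qquad(\lambda^{-n}\operatorname{top}h)^\circ=(Q_n-P_n)E_n(f^\circ,g^\circ).$$

(c) *Suppose that $\|f\|=\|g\|=1$, that $f^\circ$ and $g^\circ$ are coprime of degree $K-1$, and that $f^\circ(0)\ne0$. Let $u,v\in V$ be not both zero, with $u(0)=0$. Then $h=C_P(u,g)+C_P(f,v)$ satisfies $\|\operatorname{top}h\|<\|h\|$.*

*Proof.* By (4.1), $C_P(f,g)$ is a polynomial in the quantities $P_m\lambda^m$. Its coefficients are bilinear in $f,g$ and defined over $\mathbb F_p$, and its constant term is $fg$. This gives (a).

In (b), every monomial of degree at most $n$ in $\lambda$ cancels, except for the one linear in $P_n\lambda^n$. By (4.1), the part of $f_P$ linear in $P_n\lambda^n$ is
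$$-P_n\lambda^n\sum_{i=0}^{n-1}c_{n,i}f_i\,t^{K-1-i+n}.$$
The $i$-th term, multiplied by $g_jt^{K-1-j}$, has degree $2K$ exactly when $i+j=n-2$. The factor $g_{P^-}$ contributes in the same way, with the sign $(-1)^n$. The total contribution to $\operatorname{top}C_P(f,g)$ is $-P_n\lambda^nE_n(f,g)$, which proves (b).

For (c), scale so that $\max(\|u\|,\|v\|)=1$. By (a), $h^\circ=u^\circ g^\circ+f^\circ v^\circ$. This has degree at most $2K-2$, so it suffices to show that it is non-zero. If it were zero, $f^\circ$ would divide $u^\circ$, so $u^\circ$ would be a constant multiple of $f^\circ$. Evaluating at $0$ would give $u^\circ=0$, and then $v^\circ=0$, contrary to the scaling. ∎

The next lemma supplies a linear relation satisfied by the auto-correlations of signals supported on an arithmetic progression.

**Lemma 4.5.** *For $d\in\mathbb F$, let*
$$A(z)=\prod_{j=0}^{K-1}\Bigl(z-\lambda d\bigl(j-\tfrac{K-1}2\bigr)\Bigr).$$
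*Then $A$ is admissible, and $d$ can be chosen to give $A_2$ any prescribed value in $\mathbb F$. Moreover, there is a linear functional $\Phi$ on polynomials of degree at most $2K$ such that*
$$\|\Phi(h)-\operatorname{top}h\|\le\|\lambda\|\|h\|\ \text{ for all }h,\qquad\Phi(C_A(f,g))=0\ \text{ for all }f,g\in V.$$

*Proof.* The roots of $A$ sum to zero, and $A_2=-d^2K(K^2-1)/24$. The factor $K(K^2-1)/24$ is non-zero in $\mathbb F$, which proves the first assertions.

Let $R(z)=z\prod_{|j|<K}(z-\lambda dj)$, and put
$$\Phi(h)=\frac{1}{(2K)!}\bigl(R(\partial_t)h\bigr)(0).$$
The estimate holds because $R$ is monic of degree $2K$ and its other coefficients have absolute value at most $\|\lambda\|$. If $d\ne0$, then $C_A(f,g)$ is a combination of the $e^{\lambda djt}$ with $|j|<K$. These are annihilated by $\Phi$, since $\Phi(e^{\rho t})=R(\rho)/(2K)!$. If $d=0$, then $\Phi=\operatorname{top}$, and $C_A(f,g)=fg$ has degree less than $2K$. ∎

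Finally, the forms $E_n$ detect exchanges of roots. Let $z_1,\dots,z_{K-1}$ be indeterminates over $\mathbb F$. Let $w_1,\dots,w_{K-1}$ be either further indeterminates, or $w_a=-z_a$ for all $a$. For $I\subset\{1,\dots,K-1\}$, put
$$E_n^I=E_n\Bigl(\prod_{a\notin I}(t+z_a)\prod_{a\in I}(t+w_a),\ \prod_{a\notin I}(t+w_a)\prod_{a\in I}(t+z_a)\Bigr).$$

**Lemma 4.6.** *For $2\le n\le K$, every $E_n^I$ is non-zero. If $n\ge3$ and $I$ is a non-empty proper subset, then $E_n^\varnothing$ and $E_n^I$ are linearly independent over $\mathbb F$.*

The proof computes a single coefficient and is given in Appendix A.

#### 4.3.3. Support recovery modulo $p$

Complex conjugation has no meaning modulo $p$, so we replace $(x,\tilde x)$ by a pair $(x,x')$. Three operations preserve $x*x'$:

- *shifting* the pair to $(\delta_j*x,\delta_{-j}*x')$;
- *rescaling* it to $(cx,c^{-1}x')$;
- *swapping* its two members.

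**Proposition 4.7.** *Let $S,T\subset\mathbb F_p$ have $K$ elements each, with $S$ not an arithmetic progression. Let $x,x',y,y'$ be signals with values in a field $k\supset\mathbb F$, vanishing outside $S,-S,T,-T$ respectively. Assume one of the following.*

- (R) *The $K$ entries of $x$ on $S$ are algebraically independent over $\mathbb F$, and $x'[n]=x[-n]$, $y'[n]=y[-n]$ for all $n$.*
- (C) *The $2K$ entries of $x$ on $S$ and of $x'$ on $-S$ are algebraically independent over $\mathbb F$.*

*Then:*

(i) *If $x*x'=y*y'$, then $(y,y')$ is obtained from $(x,x')$ by shifting, rescaling and possibly swapping.*

(ii) *If $k$-valued signals $b,b'$ vanish outside $S,-S$ and satisfy $\Sigma b=0$ and $b*x'+x*b'=0$, then $b=b'=0$.*

*Proof.* Since $K$ is invertible in $\mathbb F_p$, we may shift the pairs so that the elements of $S$, and those of $T$, sum to zero. Let $\lambda$ be an indeterminate and let $\Omega=k(\lambda)$. The polynomials
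$$P=\prod_{s\in S}(z-\lambda s),\qquad Q=\prod_{s\in T}(z-\lambda s)$$
have the admissible form.

The transform $x\mapsto\sum_sx[s]e^{\lambda st}$ takes convolutions to products. Let $f,g,u,v\in V$ be the transforms of $x,x',y,y'$, reduced modulo $t^K$. The full transforms are then $f_P,g_{P^-},u_Q,v_{Q^-}$. In case (R), $g(t)=f(-t)$ and $v(t)=u(-t)$.

By Vandermonde's determinant, the coefficients of $f$ come from the entries of $x$ by an invertible linear map over $\mathbb F(\lambda)$, and likewise for $g$. So the coefficients of $f$, together with those of $g$ in case (C), are algebraically independent over $\mathbb F(\lambda)$. Let $k_0$ be the field they generate over $\mathbb F$. Give $k_0(\lambda)$ the $\lambda$-adic absolute value that is trivial on $k_0$, and extend it to $\Omega$.

Then $\|f\|=\|g\|=1$, and these coefficients remain independent after reduction. Over an algebraic closure of the residue field,
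$$f^\circ=f_0^\circ\prod_a(t+z_a),\qquad g^\circ=g_0^\circ\prod_a(t+w_a),$$
with $z_a,w_a$ as in Lemma 4.6. The $2K-2$ roots are distinct and non-zero, so Lemma 4.4(c) applies to $f$ and $g$. Applying it with the transforms of $b,b'$ modulo $t^K$ proves (ii), because the transform of $b$ has constant term $\Sigma b$.

We prove (i) in three steps, starting from
$$C_P(f,g)=C_Q(u,v). \tag{4.3}$$
We may rescale $(y,y')$ by elements of $\Omega$, since the final scalar is a ratio of entries of the original signals and so lies in $k$.

*Step 1: the roots are exchanged.* Lemma 4.4(a) gives $\|u\|\|v\|=1$. Rescale so that $\|u\|=\|v\|=1$. Reducing (4.3) gives
$$u^\circ v^\circ=f^\circ g^\circ .$$
Thus $u^\circ$ and $v^\circ$ have degree $K-1$ and divide the $2K-2$ roots between them.

Their roots arise from those of $f^\circ,g^\circ$ by exchanging $z_a$ and $w_a$ for $a$ in some set $I$. In case (C), this holds after renumbering the $w_a$. In case (R), it holds because the roots of $v^\circ$ are the negatives of those of $u^\circ$.

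*Step 2: the exchange is trivial.* Choose $A$ and $\Phi$ as in Lemma 4.5, with $A_2=P_2$. Since $S$ is not an arithmetic progression, $P\ne A$. Let $n$ be the least index with $(P_n,Q_n)\ne(A_n,A_n)$. By (4.3) and Lemma 4.5,
$$\Phi\bigl(C_P(f,g)-C_A(f,g)\bigr)=\Phi\bigl(C_Q(u,v)-C_A(u,v)\bigr).$$
Divide by $\lambda^n$ and reduce, using Lemma 4.4(b) and the estimate for $\Phi$. After cancelling $f_0^\circ g_0^\circ=u_0^\circ v_0^\circ$, we obtain the non-trivial relation
$$(A_n-P_n)E_n^\varnothing=(A_n-Q_n)E_n^I .$$
If $n=2$, the left side would be zero and the right side would not. So $n\ge3$, and Lemma 4.6 shows that $I$ is empty or is the whole index set.

In the latter case, swap $y$ and $y'$, which replaces $(T,Q,u,v)$ by $(-T,Q^-,v,u)$. Now $u^\circ$ is a non-zero multiple of $f^\circ$. After rescaling by $f(0)/u(0)$, we have
$$u(0)=f(0),\qquad u^\circ=f^\circ,\qquad v^\circ=g^\circ .$$

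*Step 3: the supports agree.* By (4.3) and bilinearity,
$$h:=C_P(f,g)-C_Q(f,g)=C_Q(u-f,v)+C_Q(f,v-g).$$
If $P=Q$, then $h=0$. If $P$ and $Q$ first differ at index $m$, then Lemma 4.4(b) and $E_m^\varnothing\ne0$ give $\|\operatorname{top}h\|=\|h\|=\|\lambda\|^m$. In both cases $\|\operatorname{top}h\|=\|h\|$.

Lemma 4.4(c), applied to the second expression for $h$, now forces $u=f$ and $v=g$. Hence $h=0$, and therefore $P=Q$. Thus $T=S$, and Vandermonde's determinant gives $(y,y')=(x,x')$. ∎

#### 4.3.4. Generic signal recovery

*Proof of Theorem 4.3.* By the Tarski–Seidenberg theorem, the set of undetermined $x\in L_S$ is described by the signs of finitely many non-zero rational polynomials. Away from their zeros, membership in this set is locally constant. Points whose real coordinates are algebraically independent over $\mathbb Q$ are dense, so it suffices to show that every such $x$ is determined.

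Put $x'=\tilde x$. The non-zero entries of $x$, together with those of $x'$ when $\mathbb K=\mathbb C$, are algebraically independent over $\mathbb Q$. By Section 4.1, the $p$-adic absolute value extends to $\mathbb C$ in such a way that these entries have absolute value $1$ and algebraically independent reductions. Let $k\supset\mathbb F$ be an algebraic closure of the residue field.

Suppose that $a_y=a_x$, where $y\in L_T$ and $|T|=K$. Put $y'=\tilde y$, so that $y*y'=x*x'$.

Two non-zero $K$-sparse signals over $k$ have a non-zero convolution. Indeed, by Vandermonde's determinant, the transform $\sum_s b[s]e^{st}$ of such a signal $b$ vanishes to order less than $K$. The product of two such transforms is therefore non-zero modulo $t^{2K+1}$. Applying this to signals normalized to have norm $1$, we get
$$\|y\|\|y'\|=\|y*y'\|=\|x*x'\|=1 .$$
If $\mathbb K=\mathbb R$, it follows that $\|y\|=\|y'\|=1$. If $\mathbb K=\mathbb C$, we arrange this by rescaling.

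The reductions now satisfy (R) or (C). By Proposition 4.7(i), after shifting and possibly swapping $(y,y')$, we have $(y^\circ,y'^\circ)=(cx^\circ,c^{-1}x'^\circ)$. Since $x^\circ$ has $K$ non-zero entries, $T=S$. Since $\Sigma x^\circ\ne0$, rescaling by $\Sigma x/\Sigma y$ gives
$$\Sigma y=\Sigma x,\qquad y^\circ=x^\circ,\qquad y'^\circ=x'^\circ .$$

Suppose that $(y,y')\ne(x,x')$. Divide the identity
$$(y-x)*y'+x*(y'-x')=0$$
by an entry of $(y-x,\,y'-x')$ with the largest value of $\|\cdot\|$, and reduce. We obtain $b*x'^\circ+x^\circ*b'=0$, where $b,b'$ vanish outside $S,-S$, are not both zero, and satisfy $\Sigma b=0$. This contradicts Proposition 4.7(ii).

Undoing the operations, the original $y$ equals $\gamma\,\delta_j*x$ or $\gamma\,\delta_j*\tilde x$ for some $j$ and some $\gamma\in\mathbb K$. Finally, $a_y[0]=a_x[0]$ gives $|\gamma|=1$. So $y$ is equivalent to $x$. ∎

## 5. Higher dimensional auto-correlations

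The proof of Theorem 4.3 uses only that the index group is the additive group of a finite subfield of $\mathbb F$. Identifying $\mathbb Z_p^M$ with $\mathbb F_{p^M}$, the same proof gives the following.

**Corollary 5.1.** *If $S\subset\mathbb Z_p^M$ has $K<p/2$ elements and is not an arithmetic progression, then a generic $x\in L_S$ is determined.*

For $M\ge2$ and $p\ge5$, a bound of order $p$ on $K$ cannot be avoided. Take a subgroup $H$ of order $p$ and an element $e\notin H$. The construction of Proposition 4.1 applies to $\{0\}\cup(e+H)\cup(-e+H)$, with characters separated according to whether they are trivial on $H$. It gives a counterexample with $K=2p+1$ and $|S-S|>K$.

## Appendix A. Proof of Lemma 4.6

A linear relation survives the substitution $w_a=-z_a$, so it suffices to treat that case. Then $E_n^I$ is obtained from $E_n^\varnothing$ by changing the signs of the $z_a$ with $a\in I$.

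Put $r=n-2$, and let $e_i$ be the elementary symmetric polynomials in the $z_a$. By (4.2),
$$E_n^\varnothing=\sum_{i+j=r}(-1)^j\bigl(c_{n,i}+(-1)^rc_{n,j}\bigr)e_ie_j .$$
A squarefree monomial of degree $r$ occurs $\binom ri$ times in $e_ie_j$. All such monomials therefore have the same coefficient in $E_n^\varnothing$, namely
$$\kappa=2\sum_{i=0}^r(-1)^{r-i}\binom ri c_{n,i}.$$
We evaluate $\kappa$ in $\mathbb Q$. The beta integral gives
$$c_{n,i}=\frac1{(n-1)!}\int_0^1\tau^{K-1-i}(1-\tau)^{n-1}\,d\tau .$$
By the binomial theorem,
$$\kappa=\frac{2}{(n-1)!}\int_0^1\tau^{K-n+1}(1-\tau)^{2n-3}\,d\tau=\frac{2\,(K-n+1)!\,(2n-3)!}{(n-1)!\,(K+n-1)!}.$$
Every factorial here and in the $c_{n,i}$ has argument less than $2K<p$. Hence $\kappa\ne0$ in $\mathbb F$, and every $E_n^I$ is non-zero.

Now let $n\ge3$, and choose $a\in I$ and $b\notin I$. Since $0\le r-1\le K-3$, there is a squarefree monomial $\mu$ of degree $r-1$ involving neither $z_a$ nor $z_b$. The coefficients of $\mu z_a$ and $\mu z_b$ are $(\kappa,\kappa)$ in $E_n^\varnothing$ and $\pm(\kappa,-\kappa)$ in $E_n^I$. These two vectors are linearly independent because $p$ is odd. ∎

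## References

[1] R. Beinert and G. Plonka, *Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes*, J. Fourier Anal. Appl. 21 (2015).

[2] T. Bendory and D. Edidin, *Toward a mathematical theory of the crystallographic phase retrieval problem*, arXiv:2002.10081.

[3] D. Edidin and A. Suresh, *The generic crystallographic phase retrieval problem*, arXiv:2307.06835.

[4] V. Elser, T.-Y. Lan and T. Bendory, *Benchmark problems for phase retrieval*, SIAM J. Imaging Sci. 11 (2018).

[5] A. J. Engler and A. Prestel, *Valued Fields*, Springer, 2005.

[6] P. E. Frenkel, *Simple proof of Chebotarev's theorem on roots of unity*, arXiv:math/0312398.

[7] S. Ghosh and P. Rigollet, *Sparse multi-reference alignment: phase retrieval, uniform uncertainty principles and the beltway problem*, arXiv:2106.12996.

[8] K. Jaganathan, S. Oymak and B. Hassibi, *Sparse phase retrieval: uniqueness guarantees and recovery algorithms*, arXiv:1311.2745.

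[9] H. Ohlsson and Y. C. Eldar, *On conditions for uniqueness in sparse phase retrieval*, arXiv:1308.5447.

[10] J. Ranieri, A. Chebira, Y. M. Lu and M. Vetterli, *Phase retrieval for sparse signals: uniqueness conditions*, arXiv:1308.3058.

[11] J. Rosenblatt and P. D. Seymour, *The structure of homometric sets*, SIAM J. Algebraic Discrete Methods 3 (1982).

[12] T. Tao, *An uncertainty principle for cyclic groups of prime order*, Math. Res. Lett. 12 (2005).

[13] R. Zhang and H. Zhang, *Stability of sparse crystallographic phase retrieval*, arXiv:2611.40405.
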